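\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Retrospective-Approximation Interior-Point Method\\
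with the Accuracy and Cost of a Single Quadrature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Retrospective approximation is analyzed for minimizing an expectation subject to
possibly nonconvex equality and inequality constraints. Curtis, Khatti, and
Robinson proved that the expected KKT residuals of an interior-point method of
this type vanish. Their theorem gives no rate, and it assumes successful inner
solves, bounded multipliers, and a small sampling error at the returned points.
A modified method is shown here to need none of these assumptions when the
feasible set is nonempty and compact. Given any sampling rule with error
$O(N^{-\nu})$, and with one parameter decreased slowly enough, it uses
$(1+o(1))N$ realizations to find a nearly globally optimal point whose KKT
residual is at most the error of the $N$-point rule for one gradient, plus
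$o(N^{-\nu})$. No constraint qualification, second-order condition, or
\L{}ojasiewicz inequality is needed. Under independent sampling the resulting
constant is optimal, and it can be smaller than that of the exact solution of the
sampled problem by a factor proportional to the dimension. For sufficiently
smooth integrands the total number of evaluations is also $(1+o(1))N$, so that
higher-order rules beat the Monte Carlo rate in total evaluations.
\end{abstract}

\section{Introduction}\label{sec.introduction}

The aim of this paper is to determine how much sampling is needed to solve a
nonlinearly constrained problem whose objective is an expectation. A natural
benchmark is the cost of estimating the objective gradient at a single point. We
show that this benchmark is attained asymptotically, including its constant. The
result holds for Monte Carlo, quasi-Monte Carlo, and higher-order rules, however
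degenerate the constraints and the solution set may be.

Retrospective approximation (RA) solves a sequence of sampled problems of growing
size \cite{NBPY,BBG}. Our starting point is the work of Curtis, Khatti, and
Robinson \cite{CKR}, who solve each sampled problem by an interior-point method
(IPM). The main theorem in \cite[\S4]{CKR} states that the five blocks of the
Karush--Kuhn--Tucker (KKT) residual vanish in expectation. Besides smoothness, it
makes three hypotheses about the run: every inner solve succeeds, the slacks and
their multipliers remain bounded, and the mean squared error of the sampled
gradient is $O(1/N)$ at the returned point, although that point depends on the
sample. It does not provide a rate or a bound on the work.

Quantitative results for related methods are of three kinds. First, for general
smooth problems, a residual of size $\epsilon$ is reached with $O(\epsilon^{-4})$
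gradient evaluations by the equality-constrained RA method of \cite{BBG}. With
variance reduction and regular constraints the bound is $O(\epsilon^{-3})$, up to
logarithms \cite{LMX,CSWX}. These exponents are optimal in the respective oracle
models if the dimension may grow with $1/\epsilon$ \cite{ACD}. Second, faster
rates are known for strongly Morse problems \cite{CGR} and, without constraints,
under \L{}ojasiewicz-type inequalities \cite{FEHK,MSHKT}. Third, asymptotically
optimal constants are known for independent sampling under linear independence of
the active constraint gradients, second-order sufficiency, and strict
complementarity \cite{DR,DDJ,NM}.

\subsection{Contributions}

Our main result, Theorem~\ref{th:main}, makes no hypothesis about the run of the
algorithm. It bounds the KKT residual by the error of one quadrature plus a
negligible term. Under independent sampling, the smoothness assumed in
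\cite{CKR}, and compactness of the feasible set, it gives
\begin{equation}\label{eq:headline}
 \limsup_{k\to\infty}\ V_k\,\E\|r(b_{k+1})\|^2\ \le\ \sigma_*^2 .
\end{equation}
Here $r(b_{k+1})$ is the KKT residual after outer iteration $k$, $V_k$ counts all
realizations used so far, and $\sigma_*^2$ is the largest variance of the
stochastic gradient over the global solutions. The constant cannot be lowered
(Proposition~\ref{prop:lower}), and solving the sampled problem exactly does not
attain it (Example~\ref{ex:saa}).

One may replace $V_k$ by the total number of component function and gradient
evaluations in two cases (Corollary~\ref{cor:main}). In the first, the stochastic
gradient has more than $n/2$ bounded derivatives. In the second, it is only
Lipschitz continuous, but the expected objective and the constraints are
analytic. For a rule of order $\nu$ the corresponding complexity is
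$O(\epsilon^{-1/\nu})$. We also show that, for smooth integrands, this order is
attained with \emph{any} successful inner solver that returns bounded points,
including that of \cite{CKR} (Theorem~\ref{th:any}).

Several ingredients are borrowed. Our model of the objective is the multilevel
method for parametric integration of Heinrich and Sindambiwe \cite{H,HS}, and
Theorem~\ref{th:any} is a short consequence of it. Correcting a cheap model by a
linear term, so that it matches an accurate gradient, is familiar from
\cite{Nash,JZ,JLY}. The penalty-barrier function is classical \cite{FM}, as is the
use of penalties to obtain approximate KKT points without a constraint
qualification \cite{AHM}. Lemma~\ref{lem:anchor} uses an argument from the
asymptotics of sample average approximation \cite{S}, and the localization in
Lemma~\ref{lem:inner} is a discrete form of Ekeland's principle \cite{Ek}. The
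step that we believe to be new is to \emph{project} the linear correction onto a
convex set of corrections under which the current point stays nearly optimal. The
ideal correction lies in this set with high probability, so the projection does
not increase the error. At the same time, it keeps the iterates from following
the noise along the solution set.

Our results have three limitations. They count samples and evaluations of the
integrand, whereas the algorithm behind Theorem~\ref{th:main} also performs a
deterministic global search. That search, like the lower-order terms in our
bounds, can be exponentially expensive in $n$. Finally, \eqref{eq:headline}
requires a parameter $\tau_k$ to vanish at a problem-dependent speed. A fixed
value $\tau$ works for every problem and gives $\sigma_*^2+O(\tau)$.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L^P}$ for the $L^P$ norm
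of a random variable, $t_+:=\max\{t,0\}$, and $[q]:=\{1,\dots,q\}$. Let $Q$ be a
cube and let $t=i+\lambda$ with $i\in\N=\{0,1,\dots\}$ and $\lambda\in(0,1]$. The
$C^t(Q)$ norm of a function is the sum of the supremum norms of its derivatives
of order at most $i$ and the $\lambda$-H\"older seminorms of those of order $i$.
We set $[u]_{t,Q}:=\|\nabla u\|_{C^t(Q)}$. Thus $[u]_{1,Q}<\infty$ means that
$\nabla u$ is bounded and Lipschitz continuous. The letter $C$ denotes finite
deterministic constants that do not depend on iteration indices, sample sizes, or
the parameters $\tau_k$. All choices in the algorithms are taken to be
measurable.

\subsection{Organization}

Section~\ref{sec.problem} gives the problem and the assumptions. The algorithms
are described in \S\ref{sec.algorithm}. Section~\ref{sec.analysis} proves the
upper and lower bounds, and \S\ref{sec.conclusion} concludes.

\section{Problem Formulations}\label{sec.problem}

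We consider
\begin{equation}\label{eq:problem}
 \min_{x\in\R^n}\ f(x):=\E[F(x,\xi)]\quad\text{s.t.}\quad
 c_\Ecal(x)=0,\quad c_\Ical(x)\le0,
\end{equation}
with $c_\Ecal:\R^n\to\R^p$ and $c_\Ical:\R^n\to\R^q$. Following \cite{CKR}, a
primal-dual point $b=(x,s,y_\Ecal,y_\Ical,z)$ with $s\ge0$ and $z\ge0$ has the
residuals
\begin{equation}\label{eq:residuals}
\begin{gathered}
 r_1(b)=\nabla f(x)+\nabla c_\Ecal(x)y_\Ecal+\nabla c_\Ical(x)y_\Ical,
 \qquad r_2(b)=y_\Ical-z,\\
 r_3(b)=c_\Ecal(x),\qquad r_4(b)=c_\Ical(x)+s,\qquad r_5(b)=\diag(s)z .
\end{gathered}
\end{equation}
We stack them into $r(b)$, and we write $r_a(b;g)$ when $f$ is replaced by a
function $g$. Throughout, $X\subset\R^n$ is a fixed closed cube and
$U:=X+[-3,3]^n$.

\begin{assumption}\label{ass:problem}
The constraint functions are continuously differentiable, and their Jacobians are
Lipschitz continuous on $X$. For some $\beta>0$, one has $[f]_{\beta,U}<\infty$.
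\end{assumption}

A \emph{sampling rule} provides, for each integer $m\ge1$, a function
$f_m=\sum_{i=1}^m w_{m,i}F(\cdot,\xi_{m,i})$ with random or deterministic weights
and nodes. We call the nodes $\xi_{m,i}$ \emph{realizations}. Computing $f_m(x)$
or $\nabla f_m(x)$ costs $m$ \emph{component evaluations}, which is the unit of
work in the experiments of \cite{CKR}.

\begin{assumption}\label{ass:rule}
There exist $\nu>0$, $\alpha\in(0,\beta]$, and $A<\infty$ such that
$\|[f_m-f]_{\alpha,U}\|_{L^4}\le Am^{-\nu}$ for all $m\ge1$.
\end{assumption}

This assumption does not refer to any algorithm. Its principal instance is the
following.

\begin{assumption}[independent sampling]\label{ass:iid}
Each $f_m$ is an average over $m$ fresh independent copies of $\xi$, and
$\sup_\xi[F(\cdot,\xi)]_{\alpha',U}<\infty$ for some $\alpha'>0$.
\end{assumption}

By Lemma~\ref{lem:iid}, Assumption~\ref{ass:iid} implies
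Assumption~\ref{ass:rule} with $\nu=\frac12$ and any $\alpha<\alpha'$, and one may
take $\beta=\alpha'$. The bounds that \cite[\S2]{CKR} places on the sampled
gradients, when imposed on every possible sample, give $\alpha'=1$. As another
instance, let $\xi$ be uniform on $[0,1]^d$ and let $F$ be infinitely
differentiable. Then Halton points satisfy Assumption~\ref{ass:rule} for all
$\alpha$ and all $\nu<1$, by the Koksma--Hlawka inequality \cite{Nied} applied to
the $x$-derivatives of $F$. Tensor-product Gauss rules satisfy it for all
$\alpha$ and $\nu$.

For our main theorem we add one condition on the constraints.

\begin{assumption}\label{ass:feasible}
The feasible set $\Ccal$ of \eqref{eq:problem} is nonempty, and $X$ contains every
point within distance one of $\Ccal$.
\end{assumption}

In this case, let $f_*$ be the optimal value and $X_*$ the set of global
solutions. Define
\[
 v(x):=\tfrac12\|c_\Ecal(x)\|^2+\tfrac12\|c_\Ical(x)_+\|^2,\qquad
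 \omega(t):=\sup\{\dist(x,X_*):x\in\Ccal,\ f(x)\le f_*+t\}.
\]
The function $\omega$ is nondecreasing, and compactness gives $\omega(t)\to0$ as
$t\searrow0$. We do not assume any rate for this limit. Under
Assumption~\ref{ass:iid}, we also set
\[
 \sigma^2(x):=\E\|\nabla F(x,\xi)-\nabla f(x)\|^2,\qquad
 \sigma_*^2:=\max_{x\in X_*}\sigma^2(x).
\]

\section{Algorithm}\label{sec.algorithm}

We first describe a model that replaces the sampled objective, together with two
outer loops that use it. We then describe the IPM called by the second loop.

\subsection{Retrospective Approximation Method}\label{sec.ra}

Fix $\delta\in(0,\min\{1,\alpha/2\})$. If $\alpha>n\nu$, take it small enough that
$\alpha-2\delta>n\nu$. In either case $\alpha-2\delta\ne n\nu$. Define
\begin{equation}\label{eq:chi}
 \chi:=\frac{(n\nu-\alpha+2\delta)_+}{\beta-\delta}.
\end{equation}
Thus $\chi=0$ when $\alpha>n\nu$, and $\chi\to0$ as $\beta\to\infty$.

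Let $\varphi$ be a $C^\infty$ function supported in $[-1,1]^n$ whose integer
translates sum to one. For $j\in\N$, consider the cubes
$Q_{j,i}:=2^{-j}(i+[-1,1]^n)$, $i\in\mathbb{Z}^n$, that meet $X$. Let $I_{j,i}u$
be the polynomial of degree at most $\lceil\beta\rceil$ in each variable that
interpolates $u$ on the uniform grid of $(\lceil\beta\rceil+1)^n$ points in
$Q_{j,i}$. Set
\[
 P_ju(x):=\sum_i\varphi(2^jx-i)\,I_{j,i}u(x),\qquad P_{-1}:=0 .
\]
For an integer $M\ge1$, let $J\in\N$ be minimal with $2^{J(\beta-\delta)}\ge M^\nu$.
The \emph{model of size $M$} is
\begin{equation}\label{eq:model}
 g_M:=\sum_{j=0}^J(P_j-P_{j-1})f_{m_j},\qquad
 m_j:=\big\lceil M\,2^{-j(\alpha-2\delta)/\nu}\big\rceil .
\end{equation}
It is infinitely differentiable and compactly supported. Once it has been built,
evaluating it or its derivatives requires no further access to $F$.

Our \emph{basic loop} is the outer loop of \cite{CKR} with the sampled objective
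replaced by $g_{N_k}$. Starting from $b_k$, an arbitrary inner solver seeks a
point $\hat b$, with positive slacks and slack multipliers, such that
\begin{equation}\label{eq:test}
 \|r_a(\hat b;g_{N_k})\|_\infty\le
 \gamma_{k,a}\|r_a(b_k;g_{N_k})\|_\infty+\epsilon_k\qquad\text{for all }a\in[5].
\end{equation}
The next iterate $b_{k+1}$ is obtained from $\hat b$ by an optional increase in $s$
and $z$ that changes $r$ by at most $\epsilon_k$ in the $\ell_\infty$ norm. The
initial point $b_0$ is fixed.

The optimal constant is attained by the \emph{anchored loop},
Algorithm~\ref{alg:ra}. It locates an anchor using a small model, and then spends
almost all of its samples on one gradient at the anchor. We drop the index $k$
within an outer iteration. Given $N$ and $\tau\in(0,\frac1{16}]$, set
\begin{equation}\label{eq:parameters}
 \eps:=N^{-\nu},\qquad M:=\lceil\tau^{1/\nu}N\rceil,\qquad
 R:=\tau^{5/\delta},\qquad \eta:=\tfrac18\tau\eps R .
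\end{equation}
For $\rho\in(0,1]$, the constraints enter through the penalty-barrier function
\begin{equation}\label{eq:barrier}
 B_\rho(x):=\min_{s>0}\Big\{\frac{\|c_\Ecal(x)\|^2+\|c_\Ical(x)+s\|^2}{2\rho}
 -\rho^3\sum_{i\in[q]}\ln s^{(i)}\Big\}-q\rho^3\big(\tfrac12-2\ln\rho\big),
\end{equation}
whose last term is only a normalization. Given a number
$\Lambda\ge\max\{1/\eps,\,2\sup_X\|\nabla g_M\|\}$, we choose $\rho\in(0,\eps^4]$
so that
\begin{equation}\label{eq:rho}
 \rho\|c_\Ical(x)\|_1\le\eps^2\quad\text{and}\quad
 \dist(x,\Ccal)\le\eps^2+\frac{v(x)}{\Lambda\rho}\qquad\text{for all }x\in X .
\end{equation}
Every sufficiently small $\rho$ qualifies, because $v$ is bounded away from zero on
the compact set $\{x\in X:\dist(x,\Ccal)\ge\eps^2\}$. The threshold depends only on
$\eps$, $\Lambda$, and the deterministic constraints. If these satisfy a H\"older
error bound, then a fixed power of $1/\Lambda$ suffices. The value of $\rho$ has
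no effect on the number of component evaluations.

\begin{algorithm}[ht]
\caption{Anchored Retrospective-Approximation Method}\label{alg:ra}
\begin{algorithmic}[1]
\Require sample sizes $\{N_k\}$ with $N_k^\nu\ge4$; parameters
 $\{\tau_k\}\subset(0,\frac1{16}]$
\For{$k=0,1,2,\dots$}
 \State Set $(N,\tau)\gets(N_k,\tau_k)$ and define $(\eps,M,R,\eta)$ by
  \eqref{eq:parameters}
 \State Build $g\gets g_M$, choose $\rho$ as in \eqref{eq:rho}, and set
  $\phi\gets g+B_\rho$
 \State Find $\bar x\in X$ with $\phi(\bar x)\le\min_X\phi+\min\{\eps^2,\eta\}$
  \label{line:anchor}
 \State Set $\hat t\gets\nabla f_N(\bar x)-\nabla g(\bar x)$
 \State Call Algorithm~\ref{alg:ipm} to obtain $b_{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

Line~\ref{line:anchor} concerns a known Lipschitz continuous function. It can be
carried out by a finite grid search, without any evaluation of $F$.

\subsection{Interior-Point Method}\label{sec.ipm}

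The minimization in \eqref{eq:barrier} has an explicit solution. It assigns to each
$x$ the primal-dual point $b_\rho(x)=(x,s,y_\Ecal,y_\Ical,z)$ given by
\begin{equation}\label{eq:lift}
 s^{(i)}=\tfrac12\Big(\sqrt{c_\Ical^{(i)}(x)^2+4\rho^4}-c_\Ical^{(i)}(x)\Big),\qquad
 y_\Ecal=\frac{c_\Ecal(x)}\rho,\qquad y_\Ical=z=\frac{c_\Ical(x)+s}\rho .
\end{equation}
Algorithm~\ref{alg:ipm} performs descent on $\phi$ plus a linear correction, which
initially equals $\hat t$. Since the anchor is nearly optimal, a decrease of $2\eta$
is evidence that the correction is wrong. In that event, a cut excludes the
correction and the descent restarts from the anchor.

\begin{algorithm}[ht]
\caption{Interior-Point Method with Projected Corrections}\label{alg:ipm}
\begin{algorithmic}[1]
\Require the quantities from Algorithm~\ref{alg:ra}; a Lipschitz constant $L>0$ of
 $\nabla\phi$ on $X$
\State Set $\Tcal_0\gets\R^n$ and $\ell\gets\min\{R/2,\ \tau\eps/L\}$
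\For{$j=0,1,2,\dots$}
 \State Let $t_j$ be the Euclidean projection of $\hat t$ onto $\Tcal_j$
 \State Define $\psi_j(x):=\phi(x)+t_j^T(x-\bar x)$ and set $x_{j,0}\gets\bar x$
 \For{$l=0,1,2,\dots$}
  \If{$\|\nabla\psi_j(x_{j,l})\|\le\tau\eps$}
   \State \textbf{return} $b_\rho(x_{j,l})$
  \ElsIf{$\psi_j(x_{j,l})\le\phi(\bar x)-2\eta$}
   \State Set $\Tcal_{j+1}\gets\{t\in\Tcal_j:
    \phi(x_{j,l})+t^T(x_{j,l}-\bar x)\ge\phi(\bar x)-\eta\}$ and \textbf{break}
  \EndIf
  \State Set $x_{j,l+1}\gets x_{j,l}
    -\ell\,\nabla\psi_j(x_{j,l})/\|\nabla\psi_j(x_{j,l})\|$
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec.analysis}

We start with the sampling error and the model, which suffice for the basic loop.
We then analyze the anchored loop, and finally show that its guarantee is sharp.

\begin{lemma}\label{lem:iid}
Under Assumption~\ref{ass:iid}, one has $[f]_{\alpha',U}<\infty$, and
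$\|[f_m-f]_{\alpha,U}\|_{L^4}\le Cm^{-1/2}$ for each $\alpha\in(0,\alpha')$.
\end{lemma}
\begin{proof}
Dominated convergence allows differentiation under the expectation, which gives
the first claim. Write $\alpha'=i+\lambda'$ with $\lambda'\in(0,1]$. After
increasing $\alpha$, we may assume that $\alpha=i+\lambda$ with
$0<\lambda<\lambda'$. Let $w$ be a partial derivative of order at most $i$ of a
component of $\nabla(f_m-f)$. It is an average of $m$ independent centered functions
that are uniformly bounded and uniformly $\lambda'$-H\"older on $U$. For each fixed
$P\ge4$, Hoeffding's inequality therefore gives
\[
 \|w(x)\|_{L^P}\le K\quad\text{and}\quad
 \|w(x)-w(x')\|_{L^P}\le K\|x-x'\|^{\lambda'},\qquad\text{where }K=Cm^{-1/2}.
\]
By Kolmogorov's continuity criterion \cite[Ch.~I, Thm.~2.1]{RY}, a continuous random
function on a cube with these two properties has a $C^\lambda$ norm that is at most
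$CK$ in $L^P$, provided that $\lambda<\lambda'-n/P$. Taking $P$ large and summing
over the finitely many choices of $w$ completes the proof.
\end{proof}

Assumptions~\ref{ass:problem} and \ref{ass:rule} are in force from now on. The next
lemma is the multilevel estimate of \cite{H,HS} in the norm that we need.

\begin{lemma}\label{lem:model}
One has $\|[g_M-f]_{\delta,X}\|_{L^4}\le CM^{-\nu}$. Building $g_M$ takes at most
$CM$ realizations and at most $CM^{1+\chi}$ component evaluations.
\end{lemma}
\begin{proof}
We first show that, for $t\in\{\alpha,\beta\}$ and $h=2^{-j}$,
\begin{equation}\label{eq:interp}
 [P_ju-u]_{\delta,X}\le Ch^{t-\delta}[u]_{t,U}.
\end{equation}
By homogeneity, suppose that $[u]_{t,U}\le1$. Fix $x\in X$, and let $w$ be $u$ minus
its Taylor polynomial of degree $\lceil t\rceil$ at $x$. The operator $P_j$
reproduces this polynomial on $X$, so $P_ju-u=P_jw-w$ on $X$. On
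$x+h[-3,3]^n\subset U$, Taylor's theorem gives $|w|\le Ch^{1+t}$ and
$\|\nabla w\|\le Ch^t$. The $\delta$-H\"older seminorm of $\nabla w$ on this cube is
at most $Ch^{t-\delta}$. For $t\le1$ this holds because $\nabla w$ is $t$-H\"older,
and for $t>1$ because $\|\nabla^2w\|\le Ch^{t-1}$.

On $x+h[-1,1]^n$, the function $P_jw$ involves a bounded number of values of $w$,
all taken in $x+h[-3,3]^n$. By scaling, its first and second derivatives there are
bounded by $Ch^t$ and $Ch^{t-1}$. Hence $\|\nabla(P_ju-u)(x)\|\le Ch^t$, and the
H\"older quotient of $\nabla(P_ju-u)$ between $x$ and any $x'\in X$ with
$\|x-x'\|\le h$ is at most $Ch^{t-\delta}$. For $\|x-x'\|>h$, the same bound follows
from the pointwise estimate at $x$ and $x'$. This proves \eqref{eq:interp}.

It follows that $[(P_j-P_{j-1})u]_{\delta,X}\le C2^{-j(\alpha-\delta)}[u]_{\alpha,U}$
for all $j\in\N$. Since
\[
 g_M-f=(P_Jf-f)+\sum_{j=0}^J(P_j-P_{j-1})(f_{m_j}-f),
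\]
Assumption~\ref{ass:rule} and the definitions of $J$ and $m_j$ give
\[
 \|[g_M-f]_{\delta,X}\|_{L^4}\le C2^{-J(\beta-\delta)}
 +C\sum_{j=0}^J2^{-j(\alpha-\delta)}m_j^{-\nu}
 \le CM^{-\nu}\Big(1+\sum_{j\ge0}2^{-j\delta}\Big).
\]
As for the cost, minimality of $J$ gives $2^J\le2M^{\nu/(\beta-\delta)}$, so that
$2^{J(\alpha-2\delta)/\nu}\le CM$. Thus $m_j\le CM2^{-j(\alpha-2\delta)/\nu}$ for all
$j\le J$, and $\sum_jm_j\le CM$. The function $f_{m_j}$ is evaluated at no more than
$C2^{jn}$ points. Since $\alpha-2\delta\ne n\nu$, the number of component
evaluations is at most
$CM\sum_{j\le J}2^{j(n\nu-\alpha+2\delta)/\nu}\le CM^{1+\chi}$.
\end{proof}

For either loop, let $V_k$ and $W_k$ be the numbers of realizations and component
evaluations required by outer iterations $0,\dots,k$. Both numbers are
deterministic. For the basic loop, let $\Kcal_k$ be the event that these iterations
are completed and that $x_0,\dots,x_{k+1}\in X$.

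\begin{theorem}\label{th:any}
Suppose that $0\le\gamma_{k,a}\le\gamma<1$ for all $k$ and $a$. With any inner
solver, the basic loop satisfies
\begin{equation}\label{eq:any}
 \big\|\one_{\Kcal_k}\|r(b_{k+1})\|_\infty\big\|_{L^2}\le
 \gamma^{k+1}\|r(b_0)\|_\infty+C\sum_{j=0}^k\gamma^{k-j}(\epsilon_j+N_j^{-\nu}).
\end{equation}
Suppose further that $N_k=\lceil\lambda^k\rceil$ with $\lambda>1$ and
$\gamma\lambda^\nu<1$, and that $\epsilon_k=O(N_k^{-\nu})$. Then the right-hand side
is $O(W_k^{-\nu/(1+\chi)})$, which is $O(W_k^{-\nu})$ if $\alpha>n\nu$. Moreover,
$r(b_k)\to0$ almost surely on $\bigcap_k\Kcal_k$.
\end{theorem}
\begin{proof}
At points of $X$, replacing $f$ by $g_{N_j}$ changes $r_1$ by at most
$[g_{N_j}-f]_{\delta,X}$ and leaves the other residuals unchanged. On $\Kcal_k$, the
test \eqref{eq:test} therefore gives
\[
 \|r(b_{j+1})\|_\infty\le\gamma\|r(b_j)\|_\infty+2\epsilon_j+2[g_{N_j}-f]_{\delta,X}
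 \qquad\text{for all }j\le k .
\]
Unrolling this recursion, as in \cite{CKR}, and applying Lemma~\ref{lem:model} gives
\eqref{eq:any}. For the stated parameters, the right-hand side is $O(N_k^{-\nu})$,
while $W_k\le CN_k^{1+\chi}$. The squares of the left-hand sides are then summable,
which gives almost-sure convergence.
\end{proof}

We now turn to Algorithm~\ref{alg:ra}, so Assumption~\ref{ass:feasible} is also in
force. We need the following facts about the penalty-barrier function.

\begin{lemma}\label{lem:barrier}
The point $b=b_\rho(x)$ has $s>0$, $z>0$, $r_1(b)=\nabla f(x)+\nabla B_\rho(x)$, and
\begin{equation}\label{eq:rest}
 \|r(b)\|\le\|r_1(b)\|+\sqrt{2v(x)}+2\sqrt q\,\rho^2 .
\end{equation}
The gradient $\nabla B_\rho$ is Lipschitz continuous on $X$. If \eqref{eq:rho} holds,
then $|B_\rho-v/\rho|\le\eps^2$ on $X$.
\end{lemma}
\begin{proof}
For $u\in\R$, let $\pi(u):=\min_{s>0}\{(u+s)^2/(2\rho)-\rho^3\ln s\}$. The minimizer
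solves $s(u+s)=\rho^4$. This gives the formula for $s$ in \eqref{eq:lift}, as well as
$s^{(i)}z^{(i)}=\rho^3$. Also,
\[
 \pi(0)=\rho^3(\tfrac12-2\ln\rho),\qquad
 \pi'(u)=\frac{u+\sqrt{u^2+4\rho^4}}{2\rho},\qquad
 0<\pi'(u)-\frac{u_+}\rho\le\rho .
\]
Since $z^{(i)}=\pi'(c_\Ical^{(i)}(x))$ and $\pi'$ is Lipschitz continuous, the chain
rule gives the claims about $r_1$ and $\nabla B_\rho$. Next, $r_2=0$,
$\|r_5\|=\sqrt q\rho^3$, and
$\|(r_3,r_4)\|=\|(c_\Ecal(x),\rho z)\|\le\sqrt{2v(x)}+\sqrt q\rho^2$, which proves
\eqref{eq:rest}. Finally, integration gives
$|\pi(u)-\pi(0)-u_+^2/(2\rho)|\le\rho|u|$, and hence
$|B_\rho-v/\rho|\le\rho\|c_\Ical\|_1$.
\end{proof}

Within an outer iteration, let $\kappa:=\sup_X\|\nabla f\|$ and define
\[
 \Delta:=[g-f]_{\delta,X},\qquad t_*:=\nabla f(\bar x)-\nabla g(\bar x),\qquad
 e:=\nabla f_N(\bar x)-\nabla f(\bar x).
\]
Thus $t_*$ is the ideal correction, $\|t_*\|\le\Delta$, and $\hat t=t_*+e$.
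Lemma~\ref{lem:model}, Assumption~\ref{ass:rule}, and \eqref{eq:parameters} give
\begin{equation}\label{eq:moments}
 \|\Delta\|_{L^4}\le C\eps/\tau\qquad\text{and}\qquad\|e\|_{L^2}\le C\eps .
\end{equation}
The next lemma shows that the optimality gap of the anchor is of smaller order than
the model error, because that error is multiplied by a distance that tends to zero.

\begin{lemma}\label{lem:anchor}
The anchor satisfies $\dist(\bar x,\Ccal)\le8\eps^2$, as well as
\begin{align}
 f(\bar x)+v(\bar x)/\rho&\le f_*+\Delta\dist(\bar x,X_*)+3\eps^2,\label{eq:gap}\\
 \dist(\bar x,X_*)&\le8\eps^2+\omega\big(C(\Delta+\eps^2)\big).\label{eq:dist}
\end{align}
\end{lemma}
\begin{proof}
By line~\ref{line:anchor} of Algorithm~\ref{alg:ra} and Lemma~\ref{lem:barrier},
\begin{equation}\label{eq:compare}
 g(\bar x)+v(\bar x)/\rho\le g(x)+3\eps^2\qquad\text{for all }x\in\Ccal .
\end{equation}
Let $x'$ be a point of $\Ccal$ nearest to $\bar x$, and let $d:=\|\bar x-x'\|$. Taking
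$x=x'$ gives $v(\bar x)/\rho\le\Lambda d/2+3\eps^2$. Since $\Lambda\ge1$,
\eqref{eq:rho} yields $d\le d/2+4\eps^2$, so $d\le8\eps^2$. Next, take $x$ in
\eqref{eq:compare} to be a point of $X_*$ nearest to $\bar x$. As $g-f$ is
$\Delta$-Lipschitz on $X$, this gives \eqref{eq:gap}. Consequently
$f(x')\le f(\bar x)+8\kappa\eps^2\le f_*+C(\Delta+\eps^2)$, and \eqref{eq:dist}
follows from the definition of $\omega$.
\end{proof}

Since $8\eps^2\le\frac12$ and $R\le\frac12$, the closed ball $\mathcal B$ of radius
$R$ about $\bar x$ lies in $X$. We can now show that the inner solve succeeds for
every sample.

\begin{lemma}\label{lem:inner}
Algorithm~\ref{alg:ipm} terminates finitely, and all of its iterates lie in
$\mathcal B$. Each $\Tcal_j$ is a closed convex set containing $0$. If the algorithm
returns $b_\rho(\hat x)$ in iteration $j$, then $\psi_j(\hat x)\le\phi(\bar x)$.
\end{lemma}
\begin{proof}
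Fix $j$. We claim that each generated iterate has $x_{j,l}\in\mathcal B$ and
$\psi_j(x_{j,l})\le\phi(\bar x)-l\ell\tau\eps/2$. This is clear for $l=0$. If a step
is taken from $x_{j,l}$, then $\psi_j(x_{j,l})>\phi(\bar x)-2\eta$, so
$l\ell<4\eta/(\tau\eps)=R/2$. Hence $\|x_{j,l+1}-\bar x\|\le(l+1)\ell\le R$. In
addition $\|\nabla\psi_j(x_{j,l})\|>\tau\eps$, so the step decreases $\psi_j$ by at
least $\ell\tau\eps-L\ell^2/2\ge\ell\tau\eps/2$. This proves the claim and shows that
the loop over $l$ is finite.

Since $\phi\ge\phi(\bar x)-\eta$ on $X$, the vector $0$ satisfies every cut. If a cut
is made at $x_{j,l}$, then $(t_{j+1}-t_j)^T(x_{j,l}-\bar x)\ge\eta$, and so
$\|t_{j+1}-t_j\|\ge\eta/R$. Because $t_j$ is the projection of $\hat t$ onto a convex
set containing $t_{j+1}$,
\[
 \|\hat t\|^2\ge\|t_{j+1}-\hat t\|^2\ge\|t_j-\hat t\|^2+\|t_{j+1}-t_j\|^2
 \ge\|t_j-\hat t\|^2+(\eta/R)^2 .
\]
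Hence at most $(R\|\hat t\|/\eta)^2$ cuts are made.
\end{proof}

Our only requirements on the parameters are $N_k\to\infty$ and, with
$\eps_k=N_k^{-\nu}$,
\begin{equation}\label{eq:slow}
 \omega(\sqrt{\eps_k})+\eps_k=o\big(\tau_k^{4+5/\delta}\big).
\end{equation}
A constant sequence $\{\tau_k\}$ satisfies \eqref{eq:slow} for every problem. The key
fact is that the cuts do not remove the ideal correction unless the model is
unusually poor.

\begin{lemma}\label{lem:cuts}
Suppose that $N_k\to\infty$ and that \eqref{eq:slow} holds. There is a deterministic
$k_0$ such that, in each outer iteration $k\ge k_0$, the inequality
$\Delta\le\eps/\tau^3$ implies that $\Delta\dist(\bar x,X_*)\le\eta$ and that
$t_*\in\Tcal_j$ for all generated $j$.
\end{lemma}
\begin{proof}
Condition \eqref{eq:slow} says that $\omega(\sqrt\eps)+\eps=o(\tau^4R)$. In particular
$\eps=o(\tau^9)$, so $\eps/\tau^3=o(\sqrt\eps)$. If $\Delta\le\eps/\tau^3$ and $k$ is
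large, then \eqref{eq:dist} gives
\begin{equation}\label{eq:small}
 \Delta\dist(\bar x,X_*)+(\kappa+5)\eps^2
 \le\frac\eps{\tau^3}\big(8\eps^2+\omega(\sqrt\eps)\big)+(\kappa+5)\eps^2\le\frac\eta2,
\end{equation}
because the middle expression is deterministic and $o(\tau\eps R)$. This proves the
first claim.

For large $k$ one also has $\kappa\le1/\eps\le\Lambda$. Consider any
$x\in\mathcal B$. By \eqref{eq:rho},
\begin{equation}\label{eq:floor}
 f(x)+v(x)/\rho\ge f_*-\kappa\dist(x,\Ccal)+v(x)/\rho\ge f_*-\kappa\eps^2 .
\end{equation}
The gradient of $f-g$ equals $t_*$ at $\bar x$ and is $\delta$-H\"older with constant
$\Delta$. Hence
\[
 g(x)-g(\bar x)+t_*^T(x-\bar x)\ge f(x)-f(\bar x)-\Delta R^{1+\delta}.
\]
Add $B_\rho(x)-B_\rho(\bar x)\ge v(x)/\rho-v(\bar x)/\rho-2\eps^2$ to this inequality,
and then use \eqref{eq:floor} and \eqref{eq:gap}. The result is
\[
 \phi(x)+t_*^T(x-\bar x)-\phi(\bar x)\ge
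 -\Delta R^{1+\delta}-\Delta\dist(\bar x,X_*)-(\kappa+5)\eps^2 .
\]
Here $\Delta R^{1+\delta}\le\tau^2\eps R=8\tau\eta\le\eta/2$. With \eqref{eq:small},
the right-hand side is at least $-\eta$. All cuts are made at points of $\mathcal B$,
so $t_*$ satisfies each of them.
\end{proof}

We can now prove our main result. Let $\bar x_k$ be the anchor of outer iteration
$k$.

\begin{theorem}\label{th:main}
Suppose that Assumptions~\ref{ass:problem}, \ref{ass:rule}, and \ref{ass:feasible}
hold, that $N_k\to\infty$, and that \eqref{eq:slow} holds. Then every outer iteration
of Algorithm~\ref{alg:ra} terminates. With $M_k=\lceil\tau_k^{1/\nu}N_k\rceil$,
iteration $k$ uses at most $N_k+CM_k$ realizations and at most $N_k+CM_k^{1+\chi}$
component evaluations. For all sufficiently large $k$,
\begin{equation}\label{eq:main}
 \|r(b_{k+1})\|\le\|\nabla f_{N_k}(\bar x_k)-\nabla f(\bar x_k)\|+\zeta_k
 \qquad\text{and}\qquad f(x_{k+1})\le f_*+\zeta_k ,
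\end{equation}
where the random variable $\zeta_k\ge0$ satisfies
$\|\zeta_k\|_{L^2}\le C\tau_kN_k^{-\nu}$.
\end{theorem}
\begin{proof}
Termination follows from Lemma~\ref{lem:inner}. The integrand is accessed only to
build $g$ and to compute $\nabla f_N(\bar x)$, so the counts follow from
Lemma~\ref{lem:model}.

Fix $k\ge k_0$ large enough that $\eps\le\tau$. Suppose that
Algorithm~\ref{alg:ipm} returns $b_{k+1}=b_\rho(\hat x)$ in its iteration $j$. Let
$\Delta':=\Delta\one_{\{\Delta>\eps/\tau^3\}}$. Then $\Delta'\le\tau^3\Delta^2/\eps$,
and \eqref{eq:moments} gives
\begin{equation}\label{eq:tail}
 \|\Delta'\|_{L^2}\le\tau^3\|\Delta\|_{L^4}^2/\eps\le C\tau\eps .
\end{equation}

Consider first the residual $r_1$. One has $\dist(t_*,\Tcal_j)\le\Delta'$. If
$\Delta\le\eps/\tau^3$, this is Lemma~\ref{lem:cuts}. Otherwise, it follows from
$0\in\Tcal_j$ and $\|t_*\|\le\Delta$. Since projection onto $\Tcal_j$ is nonexpansive,
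\[
 \|t_j-t_*\|\le\|\hat t-t_*\|+\dist(t_*,\Tcal_j)\le\|e\|+\Delta' .
\]
By Lemma~\ref{lem:barrier},
\[
 r_1(b_{k+1})=\nabla\psi_j(\hat x)+(t_*-t_j)
 +\big(\nabla(f-g)(\hat x)-\nabla(f-g)(\bar x)\big).
\]
The stopping test, $\hat x\in\mathcal B$, and $R^\delta=\tau^5$ now yield
\begin{equation}\label{eq:r1}
 \|r_1(b_{k+1})\|\le\|e\|+\Delta'+\tau\eps+\tau^5\Delta .
\end{equation}

Consider next the objective and the constraints. Since $0\in\Tcal_j$, nonexpansiveness
also gives $\|t_j\|\le\|\hat t\|\le\Delta+\|e\|$. From
$\psi_j(\hat x)\le\phi(\bar x)$, Lemma~\ref{lem:barrier}, and \eqref{eq:gap}, we obtain
\[
 f(\hat x)+\frac{v(\hat x)}\rho
 \le f(\bar x)+\frac{v(\bar x)}\rho+(\Delta+\|t_j\|)R+2\eps^2\le f_*+D,
\]
where $D:=\Delta\dist(\bar x,X_*)+(2\Delta+\|e\|)R+5\eps^2$. Lemma~\ref{lem:cuts}
implies that $\Delta\dist(\bar x,X_*)\le\eta+C\Delta'$. Together with $R\le\tau^5$,
\eqref{eq:moments}, and \eqref{eq:tail}, this gives $\|D\|_{L^2}\le C\tau\eps$. Since
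$f$ is bounded on $X$ and $\rho\le\eps^4$, we also have $v(\hat x)\le\eps^4(C+D)$.
Hence $\|\sqrt{2v(\hat x)}\|_{L^2}\le C\eps^2\le C\tau\eps$.

By \eqref{eq:rest} and \eqref{eq:r1}, both inequalities in \eqref{eq:main} hold with
\[
 \zeta_k:=\Delta'+\tau\eps+\tau^5\Delta+\sqrt{2v(\hat x)}+2\sqrt q\,\rho^2+D .
\]
Each of these terms has $L^2$ norm at most $C\tau\eps$.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose that Assumptions~\ref{ass:problem}, \ref{ass:rule}, and \ref{ass:feasible} hold
and that $N_{k+1}/N_k\to\infty$.
\begin{enumerate}
\item[(a)] There are sequences $\tau_k\to0$ that satisfy \eqref{eq:slow}. For each of
 them, $V_k\le(1+o(1))N_k$, the bounds \eqref{eq:main} hold with
 $\|\zeta_k\|_{L^2}=o(N_k^{-\nu})$, and $r(b_k)\to0$ almost surely.
\item[(b)] In addition, $W_k\le(1+o(1))N_k$, and hence
 $\|r(b_{k+1})\|_{L^2}=O(W_k^{-\nu})$, in each of two cases.
 \begin{enumerate}
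 \item[(i)] One has $\alpha>n\nu$.
 \item[(ii)] The function $f$ is infinitely differentiable on $U$, one has
  $\omega(t)\le Ct^\theta$ for some $\theta\in(0,1]$, and $\beta$ and $\{\tau_k\}$ are
  chosen in terms of $\theta$ as in the proof. The conditions on $f$ and $\omega$ hold
  whenever $f$, $c_\Ecal$, and $c_\Ical$ are real-analytic near $U$.
 \end{enumerate}
\item[(c)] Under Assumption~\ref{ass:iid}, with $\nu=\frac12$, every sequence in (a) gives
 \[
  \limsup_{k\to\infty}V_k\,\E\|r(b_{k+1})\|^2\le\sigma_*^2 .
 \]
 In the cases in (b), the same holds with $W_k$ in place of $V_k$. If instead
 $\tau_k\equiv\tau$, then the displayed limit is at most $\sigma_*^2+C\tau$ for every
 problem, and in case (i) this also holds with $W_k$.
\end{enumerate}
\end{corollary}
\begin{proof}
The growth of $\{N_k\}$ gives $\sum_{j<k}N_j=o(N_k)$. For (a), one admissible choice is
\[
 \tau_k=\min\big\{\tfrac1{16},\ (\omega(\sqrt{\eps_k})+\eps_k)^{1/(5+5/\delta)}\big\}.
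\]
If $\tau_k\to0$, then $M_k=o(N_k)$, which gives the bound on $V_k$. By \eqref{eq:main}
and \eqref{eq:moments}, $\E\|r(b_{k+1})\|^2\le CN_k^{-2\nu}$ for large $k$. This is
summable, so $r(b_k)\to0$ almost surely.

For (b), it suffices to show that $M_k^{1+\chi}=o(N_k)$. In case (i) this holds because
$\chi=0$. In case (ii), let $\theta':=\theta/(10+10/\delta)$ and
$\tau_k:=\min\{\frac1{16},\eps_k^{\theta'}\}$. Then \eqref{eq:slow} holds because
$\theta'(4+5/\delta)<\theta/2$, and $M_k=O(N_k^{1-\theta'})$. Choose $\beta$ so large that
$\chi\le\theta'$. Then $M_k^{1+\chi}=O(N_k^{1-(\theta')^2})$, as needed. For analytic
data, $f-f_*$ and $\dist(\cdot,X_*)$ are continuous subanalytic functions with the same
zeros on the compact subanalytic set $\Ccal$. \L{}ojasiewicz's inequality
\cite[Thm.~6.4]{BM} states that the second is then bounded by a constant times a
positive power of the first, which is the condition on $\omega$.

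For (c), the sample that defines $f_{N_k}$ is independent of $\bar x_k$, so
\[
 N_k\,\E\|\nabla f_{N_k}(\bar x_k)-\nabla f(\bar x_k)\|^2=\E\,\sigma^2(\bar x_k).
\]
By \eqref{eq:moments} and \eqref{eq:slow}, $\Delta\to0$ in probability. Thus
$\dist(\bar x_k,X_*)\to0$ in probability by \eqref{eq:dist}. Since $\sigma^2$ is
continuous on $X$, it follows that $\limsup_k\E\,\sigma^2(\bar x_k)\le\sigma_*^2$.
Minkowski's inequality and \eqref{eq:main} give
\[
 \sqrt{N_k}\,\|r(b_{k+1})\|_{L^2}\le\sigma_*+C\tau_k+o(1).
\]
Finally, $V_k\le(1+C\tau_k^2+o(1))N_k$, and the same bound holds for $W_k$ when $\chi=0$.
Together with (b), this proves all the claims.
\end{proof}

The outer iterations of Algorithm~\ref{alg:ra} do not depend on one another, and
Theorem~\ref{th:main} allows any sequence $N_k\to\infty$. A prescribed accuracy can
therefore be reached in a single outer iteration. Under independent sampling,
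$(\sigma_*^2+o(1))\epsilon^{-2}$ realizations give $\E\|r\|^2\le\epsilon^2$. In the cases
in Corollary~\ref{cor:main}(b), the same number of component evaluations suffices.

The constant $\sigma_*^2$ is not a generic property of sampled problems. Even an exact
global solver can miss it by a factor proportional to the dimension.

\begin{example}\label{ex:saa}
Let $x=(u,w)\in\R^d\times\R$, let $\xi$ be uniform on $\{-1,1\}^d$, and consider
\[
 F(x,\xi)=\tfrac12w^2+(w+d^{-1/2})\,\xi^Tu,\qquad
 c_\Ecal(x)=\|u\|^2-1,\qquad c_\Ical(x)=w^2-2d .
\]
Then $f(x)=w^2/2$, the solutions are the feasible points with $w=0$, and
$\sigma_*^2=2$. Let $\bar\xi$ be the mean of $N$ independent realizations. Minimizing the
sampled objective over $u$ leaves $w^2/2-|w+d^{-1/2}|\,\|\bar\xi\|$, whose global
minimizer is $w=\|\bar\xi\|\le\sqrt d$. The inequality constraint is inactive there, so
its multiplier is zero and the last component of $r_1$ equals $w$. The exact solution of
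the sampled problem thus has $N\,\E\|r\|^2\ge N\,\E\|\bar\xi\|^2=d$. For
Algorithm~\ref{alg:ra}, Corollary~\ref{cor:main} gives
$\limsup_kW_k\,\E\|r(b_{k+1})\|^2\le2$.
\end{example}

We end with a lower bound. Let $n=1$ and consider
\begin{equation}\label{eq:hard}
 F(x,\xi)=\tfrac12x^2-H(\xi)\,x,\qquad c_\Ical(x)=x^2-4,\qquad|H|\le1 .
\end{equation}
Here $r_1(b)=x+2xy_\Ical-\E H(\xi)$. Any method for \eqref{eq:problem} therefore estimates
$\E H(\xi)$ with error $|r_1|$ at no additional cost. Consequently, on a class of problems
that contains \eqref{eq:hard} for a given class of integrands $H$, no method converges
faster than the best integration method for those integrands. For independent sampling,
the information-inequality argument of Hodges and Lehmann \cite{HL} identifies the
constant as well.

\begin{proposition}\label{prop:lower}
In \eqref{eq:hard}, let $H(\xi)=\xi\in\{-1,1\}$ have unknown mean $\mu\in(-1,1)$, so that
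$\sigma_*^2=1-\mu^2$. Consider any method whose output $b_{k+1}$ depends only on $V_k$
independent realizations and on internal randomization, where $V_k\to\infty$ is
deterministic. Then $\limsup_kV_k\,\E\|r(b_{k+1})\|^2\ge\sigma_*^2$ for a dense set of
values of $\mu$.
\end{proposition}
\begin{proof}
Let $\hat\mu_k$ be the projection onto $[-1,1]$ of the value of $x+2xy_\Ical$ at $b_{k+1}$.
Let $a_k(\mu)$ be its bias and $Q_k(\mu)$ its mean squared error. Both are polynomials in
$\mu$, and $Q_k(\mu)\le\E\|r(b_{k+1})\|^2$. The Cram\'er--Rao inequality reads
\[
 Q_k(\mu)\ge a_k(\mu)^2+(1+a_k'(\mu))^2(1-\mu^2)/V_k .
\]
Suppose that the claim fails throughout a nondegenerate closed interval. That interval is
then covered by the countably many closed sets
$\{\mu:V_kQ_k(\mu)\le\lambda^2(1-\mu^2)\text{ for all }k\ge k_1\}$, with $k_1\in\N$ and
rational $\lambda\in(0,1)$. By Baire's theorem, one of these sets contains a nondegenerate
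interval. On it, $a_k'\le\lambda-1<0$ and $|a_k|\le V_k^{-1/2}$ for all $k\ge k_1$. These
two bounds are incompatible as $k\to\infty$.
\end{proof}

\section{Conclusion}\label{sec.conclusion}

We have strengthened the convergence theorem of \cite{CKR} to a quantitative one by
modifying the method in two ways. A multilevel model makes the number of component
evaluations independent of the inner solver. A projected linear correction then reduces the
KKT residual to the error of one quadrature, with no hypothesis on the run and no regularity
of the constraints or of the solution set. Under independent sampling, the leading constant
is optimal.

The analysis is asymptotic in fixed dimension, and we have not tested the method
numerically. We do not know whether the global search for the anchor can be avoided at this
level of generality, or whether a single method attains exactly $\sigma_*^2$ on all smooth
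problems without information about $\omega$.

\end{document}
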